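# A Short Proof of the Convergence Bounds for Occam Filters

Claude

*Autonomous unpublished manuscript*

*Keywords: non-linear filters, random noise, data compression*

An Occam filter compresses a noisy signal at a loss tolerance matched to the noise, and returns the decompressed result. Natarajan bounded its residual noise in terms of the expected compressed length, for the amplitude metric and for the power metric. We obtain both bounds, with no loss in the constants, from a single application of Jensen's inequality and one tail estimate for each metric. The assumptions are those of the original proofs: the noise is independent, identically distributed and bounded, with zero mean for the power metric, and the noise-free and filtered signals lie in a common bounded range. The original statements leave the range of the filtered signal implicit, and we show that it cannot simply be omitted.

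## 1. Introduction

A program whose output is short on average must repeat itself. We use this fact to explain why lossy compression removes noise.

Imagine holding a signal fixed and compressing it many times, each time with fresh noise added and with the tolerance matched to the noise. Every run ends in a binary string. The string determines the filtered signal, and with it the residual noise. A string with a large residual can appear only when the noise happens to resemble that residual, which is exponentially unlikely. But if the strings are short on average, most runs end in a string that is not very unlikely. The whole argument is therefore this. *A string that decodes badly is improbable, and the string actually produced is seldom improbable.*

We apply it to Theorems 1 and 2 of Natarajan (1994a). Each of the original proofs fixes an error threshold and estimates the chance that one sequence beyond the threshold fits the data. It then truncates the output length by Markov's inequality, takes a union bound over the short strings, and recombines two failure probabilities. The second proof also separates the squared error into three random sums, each requiring a tail bound. Here one displayed line replaces the truncation, union bound and recombination for both theorems, and the squared error is left whole.

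The first part of the paper sets up the notation and proves a lemma on random strings. The second part deduces the two theorems, for bounded independent noise and with the filtered signal confined to the same range as the noise-free signal. We quote only the inequalities of Jensen and Hoeffding. The latter is also used in the original.

The union bound in the original proofs is the Occam's Razor argument of Blumer et al. (1987). Our lemma comes instead from information theory. It is a tail version of the bounds relating entropy to the length of a one-to-one code, for which see Leung-Yan-Cheong and Cover (1978) and Alon and Orlitsky (1994). Its weights form a modified Kraft sum of a known kind; see Merhav (2025). The closest argument we know is that of Bassily et al. (2018), who apply convexity on a failure event to bound generalization error. The estimate for a single string in Theorem 1 is Natarajan's, and we prove it again in full. Our contribution is the reduction of both theorems to the lemma, together with the direct estimate in Theorem 2.

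Later analyses of denoising by compression address different statements. Zafari, Chen and Jalali (2025) treat maximum likelihood decoding from a fixed-rate codebook under Gaussian or Poisson noise. Song, Özgür and Weissman (2025) find the asymptotic loss of optimal compressors for stationary sources.

# Part 1: Method

## 2. Preliminaries

We keep the notation of Natarajan (1994a). The noise-free signal is a fixed sequence $f_n$ of samples $f(i/n)$, $0\le i<n$. The noisy sequence $\hat f_n$ has entries $f(i/n)+\nu_i$, where the $\nu_i$ are independent copies of a random variable $\nu$. For sequences $x,y$ of length $n$, put

$$\|x,y\|_\infty=\max_i|x_i-y_i|,\qquad \|x,y\|_1=\frac1n\sum_i|x_i-y_i|,\qquad \|x,y\|_2=\frac1n\sum_i(x_i-y_i)^2 .$$

The last of these, the power metric, carries no square root.

A compression algorithm $C$ maps a sequence and a tolerance to a finite binary string, and a fixed decompression map $D$ turns the string back into a sequence. We say that $C$ *obeys* a metric if the decompressed sequence is always within the tolerance of the input in that metric. The strings need not form a prefix code.

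Let $W$ be the string that $C$ produces from $\hat f_n$, and write

$$g_n=D(W),\qquad S_n=\mathbf E\{|W|\},\qquad p(s)=\Pr\{W=s\},$$

where $|s|$ is the length of $s$. Thus $g_n$ is the filtered sequence. Finally, put

$$L=(2/\delta)S_n\ln 2+\ln(2/\delta). \tag{1}$$

We take $0<\delta\le1$ and $S_n<\infty$, since the bounds are vacuous when $\delta=0$ or $S_n=\infty$.

## 3. The General Lemma

The following holds for any random binary string of expected length $S_n$.

**Lemma:** With probability at least $1-\delta$, we have $p(W)\ge e^{-L}$.

**Proof:** There are $2^k$ strings of length $k$, so $\sum_s4^{-|s|}=2$. Let $B$ be the set of strings with $p(s)<e^{-L}$, and suppose that $\beta=\Pr\{W\in B\}$ exceeds $\delta$. Given $W\in B$, the expected length of $W$ is at most $S_n/\beta\le S_n/\delta$. Since $4^{-x}$ is convex and decreasing, Jensen's inequality gives

$$4^{-S_n/\delta}\;\le\;\sum_{s\in B}\frac{p(s)}{\beta}\,4^{-|s|}\;\le\;\frac{2e^{-L}}{\beta}\;=\;\frac{\delta}{\beta}\,4^{-S_n/\delta}. \tag{2}$$

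This contradicts $\beta>\delta$. □

# Part 2: Convergence Bounds

Fix $a,b>0$. From here on, $\nu$ lies in $[-b,b]$, and the entries of $f_n$ and $g_n$ lie in $[-a,a]$. Natarajan (1994a) does not list the condition on $g_n$ among the hypotheses, but uses it in both proofs: in the count of sample points for Theorem 1, and explicitly just before equation (22) for Theorem 2. We return to it in Remarks 3 and 4.

For a string $s$ with $p(s)>0$, call $d=D(s)-f_n$ the *residual* of $s$. It is a fixed sequence, with $|d_i|\le2a$. Whenever $W=s$, the entries of $\hat f_n-g_n$ are $\nu_i-d_i$. It remains only to bound $p(s)$ in terms of $d$.

## 4. The $L_\infty$ Metric

Suppose that $C$ obeys the $L_\infty$ metric and is run with tolerance $b$. Define

$$\tau(\zeta)=\min\Big\{\Pr\{\nu\in[b-\zeta,b]\},\ \Pr\{\nu\in[-b,-b+\zeta]\}\Big\}.$$

**Theorem 1:** Suppose that $f_n,g_n$ lie in $[-a,a]$ and $\nu$ lies in $[-b,b]$. With probability at least $1-\delta$, the error $\epsilon=\|g_n,f_n\|_1$ satisfies

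$$\epsilon\,\tau(\epsilon/2)\le\frac{4a}{n}\Big((2/\delta)S_n\ln2+\ln(2/\delta)\Big). \tag{3}$$

**Proof:** Fix $s$ with $p(s)>0$ and residual $d$. Let $\epsilon_s=\frac1n\sum|d_i|$, and let $k$ be the number of indices with $|d_i|>\epsilon_s/2$. Then $n\epsilon_s\le2ak+n\epsilon_s/2$, so $k\ge n\epsilon_s/(4a)$.

The event $W=s$ forces $|\nu_i-d_i|\le b$ for all $i$. At each of the $k$ indices, this excludes $\nu_i$ from one of the two intervals defining $\tau(\epsilon_s/2)$: the lower if $d_i>0$, and the upper if $d_i<0$. By independence,

$$p(s)\le\big(1-\tau(\epsilon_s/2)\big)^k\le\exp\Big(-\frac{n\,\epsilon_s\,\tau(\epsilon_s/2)}{4a}\Big). \tag{4}$$

Since $\epsilon=\epsilon_W$, the Lemma gives (3). □

**Corollary:** If in addition $\nu$ is uniform on $[-b,b]$, then with probability at least $1-\delta$,

$$\epsilon\le\frac{2bL}{n}\qquad\text{and}\qquad\epsilon^2\le\frac{4abL}{n}. \tag{5}$$

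**Proof:** Now $\Pr\{|\nu_i-d_i|\le b\}=\max\{0,\,1-|d_i|/(2b)\}\le e^{-|d_i|/(2b)}$, so $p(s)\le e^{-n\epsilon_s/(2b)}$. The Lemma gives the first bound, and the second follows from $\epsilon\le2a$. □

**Remark 1:** The corollary in Natarajan (1994a) is the second bound with 16 in place of 4. We claim no priority for the improvement, as we have not compared it with the bounds in Natarajan (1994b, 1995).

## 5. The $L_2$ Metric

Suppose that $\nu$ has mean zero and variance $\sigma^2$, and that $C$ obeys the $L_2$ metric and is run with tolerance $\sigma^2$.

We use the inequality of Hoeffding (1963). If the $X_i$ are independent and $X_i$ lies in an interval of length $r_i>0$, then for $t\ge0$,

$$\Pr\Big\{\sum X_i\le\sum\mathbf E\{X_i\}-t\Big\}\le\exp\Big(-2t^2\Big/\sum r_i^2\Big). \tag{6}$$

**Theorem 2:** Suppose that $f_n,g_n$ lie in $[-a,a]$, and that $\nu$ lies in $[-b,b]$ and has mean zero. With probability at least $1-\delta$, the error $\epsilon=\|g_n,f_n\|_2$ satisfies

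$$\epsilon^2\le\frac{18b^2(a^2+b^2)}{n}\Big((2/\delta)S_n\ln2+\ln(2/\delta)\Big). \tag{7}$$

**Proof:** Fix $s$ with $p(s)>0$ and residual $d$, and let $\epsilon_s=\frac1n\sum d_i^2$. We have $\sqrt{\epsilon_s}\le2a$. The Euclidean triangle inequality, at any outcome with $W=s$, also gives $\sqrt{\epsilon_s}\le\sigma+b\le2b$. Hence $\epsilon_s\le2(a^2+b^2)$.

Let $X_i=(\nu_i-d_i)^2$. It lies in an interval of length $r_i=4b|d_i|$ if $|d_i|\ge b$, and of length $r_i=(b+|d_i|)^2\le2(b^2+d_i^2)$ if $|d_i|<b$. In both cases $r_i^2\le4b^2(b^2+4d_i^2)$.

The sum $\sum X_i$ has mean $n\sigma^2+n\epsilon_s$, while the event $W=s$ forces it to be at most $n\sigma^2$. By (6) with $t=n\epsilon_s$,

$$p(s)\le\exp\Big(-\frac{n\epsilon_s^2}{2b^2(b^2+4\epsilon_s)}\Big)\le\exp\Big(-\frac{n\epsilon_s^2}{18b^2(a^2+b^2)}\Big). \tag{8}$$

Since $\epsilon=\epsilon_W$, the Lemma gives (7). □

**Remark 2:** The original statement has $\ln(12/\delta)$ in place of $\ln(2/\delta)$, so (7) implies it. The original proof treats $2\nu f(i/n)$ as lying in $[-ab,ab]$. With the correct range $[-2ab,2ab]$, it yields 72 in place of 18. The proof above attains the stated constant.

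**Remark 3:** With no condition on the range of $g_n$, both theorems hold with $a$ replaced by $b$. Indeed, the condition served only to give $|d_i|\le2a$ in Theorem 1 and $\sqrt{\epsilon_s}\le2a$ in Theorem 2. In the first case $|d_i|\le|d_i-\nu_i|+|\nu_i|\le2b$ holds regardless, and in the second we proved $\sqrt{\epsilon_s}\le2b$. In particular, when $b\le a$, the bounds (3) and (7) hold as written without the condition.

**Remark 4:** When $a<b$, the condition cannot in general be dropped. Take $f=0$, $a=1/4$, and $\nu=\pm1$ with equal probability, so that $b=\sigma=1$. If every noisy sample is $+1$, let $C$ output the string 1, decoded as the constant sequence 2. For every other sign pattern, let it output the empty string, decoded as the zero sequence. Both metrics are obeyed at tolerance 1, and $S_n=2^{-n}$.

For $\delta=2^{-n-1}$ we have $L=(n+6)\ln2$. With probability $2\delta$, the left sides of (3) and (7) are 1 and 16. As $n$ grows, the right sides tend to $\ln2<1$ and $18(17/16)\ln2<14$. Thus both bounds fail for large $n$, even with $\ln(12/\delta)$ in (7).

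The example uses the empty string, which the definitions allow. For (3) this is inessential: use the string 0 instead, fix $n$, and let $a$ tend to zero.

## 6. Conclusion

Under the boundedness and independence assumptions of the original proofs, both convergence bounds for Occam filters follow by comparing two estimates of one number, the probability of the string that was output. The noise distribution bounds this number from above in terms of the residual noise. The expected output length bounds it from below, with probability at least $1-\delta$. The lower estimate involves neither the metric nor the noise model, so a new setting requires only a new estimate for a single string.
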